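# Small Traps for Cooperating Automata in 3-Dimensional Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Sakoda showed that no finite team of finite automata searches every finite 3-dimensional maze. We consider how large a maze must be to defeat a given team.

Theorem 1: Any $k$ machines with $s$ states each fail on a maze with $s^{2^{O(k)}}$ vertices, lying in two adjacent planes of the lattice. This holds even if every machine is told its exact coordinates at every step.

Hence $\Theta(\log\log n)$ machines with constant memory, or $\Theta(\log\log n)$ pebbles, are necessary and sufficient to search the 3-dimensional mazes with $n$ vertices. A fixed number of machines needs $\Theta(\log n)$ bits of memory. Up to constant factors, these mazes are as hard to search as arbitrary graphs.

## Introduction

The searching power of finite automata with a compass depends on the dimension of the space. In the plane, a single automaton cannot search all finite mazes (Budach [4]), even with one pebble (Hoffmann [9]). Four pebbles are enough (Blum and Sakoda [2]), and so are two (Blum and Kozen [1]). In three dimensions every finite team has a *trap*, a finite maze which it fails to search. This theorem of Blum and Sakoda is the subject of Section 2.2 of Sakoda's dissertation [14]. Hemmerling [8] showed that the trap can be confined to two planes.

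The proof in [14] disguises long corridors as short ones by making their lengths agree modulo $\mathrm{lcm}(2,\dots,s)$. The trap for a single $s$-state machine is therefore exponential in $s$. An induction which pays an exponential for each machine gives a tower of exponentials, and thus a lower bound of order only $\log^* n$ on the number of machines needed for $n$ vertices. We know of no earlier lattice traps that are polynomial in $s$ for one machine, or doubly exponential in the number of machines.

More is known for general graphs with anonymous vertices, where the builder of the trap is free to label the edges. Rollik [13] constructed traps for all finite teams. Fraigniaud, Ilcinkas, Peer, Pelc and Peleg [7] showed that one machine needs $\Omega(\log n)$ bits. Disser, Hackfeld and Klimm [5] obtained traps with $O(s^{2^{5k}})$ vertices for $k$ machines, and showed that $O(\log\log n)$ machines suffice for all graphs. These lower bounds use the periodic behavior of a machine in a graph whose vertices look alike. They do not carry over to the lattice by drawing the graph there, since a compass reveals the shapes of the drawn edges.

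We obtain traps of size $s^{2^{O(k)}}$ in the lattice by an argument which never needs two places to look alike. It therefore applies to machines that know their coordinates. In particular, it extends the $\Omega(\log\log n)$ bound of [5] to graphs whose vertices carry distinct names.

Two ingredients are borrowed. The first is the replacement of a deterministic computation by a tour of its configuration tree, due to Sipser [15] and used by Lange, McKenzie and Tapp [10]. We describe the tour by local matchings and count the paths which pass through a region, as is done for two-way automata on words in [11]. The second is the induction on barriers of [2, 13], with an economical count of configurations in the manner of [5]. The main new step is the Contraction Lemma of Section 3.4, which removes a fixed fraction of the passing paths at the cost of a fixed factor in size.

## 1. Definition of the Model

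Let $U$ be the set of the six unit vectors of $\mathbb Z^3$, and let $e=(0,1,0)$ point north. An *arc* is a pair $\{v,v+u\}$ with $v\in\mathbb Z^3$ and $u\in U$. A *maze* is a finite connected graph made of arcs; this is the checkerboard graph of [14]. For a vertex $v$ of a maze, $D(v)\subseteq U$ is the set of directions of the arcs at $v$.

**Definition.** A *team* consists of $k$ deterministic machines, each with at most $s$ states, where $s\ge2$. The machines act simultaneously. A machine at $v$ reads its own state, the set $D(v)$, and the names and states of the other machines at $v$. It then takes a new state, and either stays at $v$ or moves in a direction from $D(v)$. Such machines are called *ordinary*.

A *located* machine also reads the coordinates of $v$. Its transition function may depend on them in any way, and need not be computable.

A computation may start with any positions and states. The team *searches* the maze in that computation if every vertex is visited by some machine. A pebble can be simulated by a machine with the two states "carried" and "dropped", so lower bounds for teams apply to pebbles too.

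## 2. Summary of Results

**Theorem 1.** There is an absolute constant $C$ with the following property. For every team of $k$ located $s$-state machines there is a maze in $\mathbb Z^2\times\{0,1\}$, with at most $s^{C^k}$ vertices, which the team does not search from any initial configuration.

The dependence on each parameter is best possible, apart from the constants in the exponents.

**Corollary 1.** Consider searching all mazes with at most $n$ vertices, with all machines starting at the same arbitrary vertex. The following hold for ordinary machines and for located machines.

(a) With a sufficiently large constant number of states per machine, $\Theta(\log\log n)$ machines are necessary and sufficient. The same holds for the number of distinguishable pebbles of a single machine. The lower bounds persist with $(\log n)^{1-\delta}$ bits per machine, for any fixed $\delta>0$.

(b) For a fixed number of machines, $\Theta(\log n)$ bits per machine are necessary and sufficient.

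For ordinary machines and fixed $s$, one maze of doubly exponential size defeats all teams at once.

**Corollary 2.** For all $k$ and $s$ there is a maze with $2^{s^{O(k)}}$ vertices which no team of $k$ ordinary $s$-state machines searches from any initial configuration.

Section 3 treats one machine and Section 4 proves Theorem 1. Section 5 proves the corollaries and gives an application to routing.

## 3. Trapping One Machine

### 3.1 Overview

We build mazes from blocks with two entrances. A machine determines a system of disjoint curves in each block, and it can get through only if some curve joins the entrances. There are at most $4s$ such curves.

We show that any nine blocks can be wired together, possibly omitting some, so that the bound on the number of these curves falls by a fixed fraction. The nine blocks need not resemble one another. After $O(\log s)$ rounds no such curve remains.

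### 3.2 Block Construction

**Definition.** For $w\ge2$ and $h\ge1$, a *$(w,h)$-slot* is a set
$$\{a,\dots,a+w-1\}\times\{1,\dots,h\}\times\{0,1\},\qquad a\in\mathbb Z .$$
Its *terminals* are $(a,h,0)$ and $(a+w-1,h,0)$. The *stem* of a terminal $p$ is the arc $\{p,p+e\}$. A *block* is a maze which lies in a slot and contains both terminals.

A block $B$ is *installed* in a maze $G$ if the arcs of $G$ which meet $B$ are exactly the arcs of $B$ and its two stems. We always count the stems in the sets $D(v)$ of a block.

**Definition.** A machine *crosses* an installed block $B$ during a time interval $I$ if it is at one terminal at the start of $I$, remains in $B$ throughout $I$, and in the next step leaves along the stem of the other terminal.

Larger blocks are made as follows. A *frame* is an $(Nw+2,\;h+2N+1)$-slot. Apart from its first and last columns, its lowest $h$ rows divide into $N$ small $(w,h)$-slots. Number the terminals of the small slots $1,\dots,2N$. These are the *small* terminals, and those of the frame are the *large* terminals. All $2N+2$ terminals have different $x$-coordinates.

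A *joint* is a set $J$ of terminals containing at least one small terminal. Let $y_J$ be $h$ plus the least number of a small terminal in $J$. The *wire* of $J$ is the tree with the following parts.

(i) For each terminal of $J$, with $x$-coordinate $x$, a straight path in the plane $z=0$ ending at $(x,y_J,0)$. It starts at $(x,h+1,0)$ for a small terminal, and at the terminal itself for a large one.

(ii) The arcs from these points $(x,y_J,0)$ to $(x,y_J,1)$.

(iii) The shortest straight path containing all these points $(x,y_J,1)$.

Wires avoid the small slots. The wires of disjoint joints are disjoint, since they use different columns in the plane $z=0$ and different rows in the plane $z=1$. Most importantly, *the wire of $J$ depends only on $J$*.

**Definition.** Choose blocks in some of the small slots. Partition their terminals, together with the two large terminals, into joints. If the union of the chosen blocks, their stems, and the wires is connected, it is called an *assembly*.

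An assembly is a block in the frame, and each chosen block is installed in it.

**Theorem 2.** Let $L=\lceil1024\ln(8s)\rceil$, $w=(9^{L+1}-1)/4$ and $h=19L+1$. For every located $s$-state machine $M$, every $(w,h)$-slot holds a block which $M$, acting alone, cannot cross from any state. Here $w=O(s^{2250})$ and $h=O(\log s)$.

We have not tried to optimize the exponent. The machine $M$ is fixed for the rest of Section 3.

### 3.3 Curves

A *token* is a directed arc together with a state. It represents $M$ moving along that arc and arriving in that state. Give each token $\tau$ two *points*, $\tau^-$ and $\tau^+$. Each arc then carries $4s$ points.

Fix a vertex $v$ and its set $D(v)$. The *successor* of a token entering $v$ is the token with which $M$ next leaves $v$. There is none if $M$ stays at $v$ forever. Match the points on the arcs at $v$ by the following rules.

(i) If a token $\sigma$ leaving $v$ is the successor of exactly $\tau_1,\dots,\tau_m$, listed in a fixed order, take the pairs
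$$\{\sigma^-,\tau_1^-\},\ \{\tau_1^+,\tau_2^-\},\ \dots,\ \{\tau_{m-1}^+,\tau_m^-\},\ \{\tau_m^+,\sigma^+\}.$$
When $m=0$, take $\{\sigma^-,\sigma^+\}$.

(ii) If a token $\tau$ entering $v$ has no successor, take $\{\tau^-,\tau^+\}$.

This is a perfect matching, and it depends only on $v$ and $D(v)$.

Now take the union, as a multigraph, of the matchings at all vertices of some part of a maze. A point on an internal arc has degree two. A point on an arc leaving the part has degree one. The components, called *curves*, are therefore cycles, or paths with both ends on arcs leaving the part.

**Definition.** A *strand* of a block is a curve with one end on each stem. The *rank* of the block is its number of strands.

Every block has rank at most $4s$.

**Curve Lemma.** $M$ cannot cross a block of rank $0$.

*Proof.* Suppose $M$ crosses $B$, starting at terminal $p$ in state $q$ and leaving with token $\sigma$. Let $T$ consist of $\sigma$ and all tokens whose chain of successors, taken at vertices of $B$, leads to $\sigma$. Since $\sigma$ points out of $B$, the set $T$ is a tree with root $\sigma$. It contains the token which enters $B$ along the stem of $p$ with state $q$.

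Each token $\tau\in T$ which enters $B$ along a stem is a leaf. Add an auxiliary edge $\{\tau^-,\tau^+\}$ for each such token.

For every $\rho\in T$ there is now a path from $\rho^-$ to $\rho^+$ which uses only points of the subtree at $\rho$, and uses all auxiliary edges of that subtree. For a token entering along a stem, the path is its auxiliary edge. For any other token, rule (i) concatenates the paths of its children.

Delete the auxiliary edges from the path for $\sigma$. What remains is a sequence of curves of $B$, each beginning on the stem where the preceding one ended. The first begins on the stem of $\sigma$, and one of them ends on the stem of $p$. So one of them is a strand. Q.E.D.

### 3.4 Reducing the Rank

**Contraction Lemma.** Let $\varepsilon=1/1024$. Suppose a frame has nine small slots, each holding a block of rank at most $r$, where $r$ is real. Then some assembly of these blocks has rank at most $(1-\varepsilon)r$.

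*Proof.* A *test* is a connected network obtained by choosing some of the nine blocks, leaving two of their terminals *open*, and partitioning their other terminals into joints. Its rank is the number of curves joining the two open stems.

Joining each open terminal to its own large terminal turns a test into an assembly. Every strand of this assembly contains a curve joining the open stems, so its rank is at most that of the test. We may therefore assume, for a contradiction, that every test has rank greater than $(1-\varepsilon)r$. In particular this holds for each single block.

Consider a joint $J$ of small terminals. From the end of a strand on a stem of $J$, follow the curve into the wire. Continue through the wire, and through any curves of the adjoining blocks which return to their own stem, until the end of another strand is reached. This pairs up the strand ends at $J$. The pairing is the same in every test containing $J$. Thus a curve of a test can be followed by alternately traversing strands and applying these fixed pairings.

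Call a strand at an open terminal *reflected* if the curve which starts along it ends at that same terminal. There are at most $r$ strands at the terminal, and the number not reflected is the rank of the test. Hence:

$(*)$ In any test, fewer than $\varepsilon r$ strands are reflected at a given open terminal.

Name the blocks $P_1,\dots,P_6$ and $Q_c$ for $c\in\mathbb Z_3$. Call one terminal of each block its *foot* and the other its *tip*. "Up" means from foot to tip. We use only the following joints:

- the *$P$-hub*, consisting of the feet of the six $P_a$;
- the *$Q$-hub*, consisting of the feet of the three $Q_c$;
- the *link* $(a,c)$, consisting of the tips of $P_a$ and $Q_c$;
- a *cap*, consisting of a single tip.

Let $\Omega$ be the set of strands of $P_1,\dots,P_6$, so that $|\Omega|>6(1-\varepsilon)r$. Write $\ell(x)=a$ if $x$ is a strand of $P_a$. Let $\eta$ and $\kappa$ be the involutions of $\Omega$ given by the $P$-hub and by the caps, and put $\pi=\kappa\eta$. When the hub and caps are present, a curve going down $x$ next goes up $\eta x$, and then down $\pi x$. Note that $\ell(\kappa x)=\ell(x)$.

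For $x\in\Omega$ and $c\in\mathbb Z_3$, define $\varphi_c(x)\in\mathbb Z_3$ by going up $x$ into the link $(\ell(x),c)$. If the link leads to a strand of $Q_c$, which the $Q$-hub pairs with a strand of $Q_\gamma$, put $\varphi_c(x)=\gamma$. If the link leads back into $P_{\ell(x)}$, put $\varphi_c(x)=c$.

We use $(*)$ to show that three kinds of strands are rare.

*Step 1: irregular strands.* Write $\ell_j=\ell(\pi^jx)$. Call $x$ *regular* if $\ell_0,\dots,\ell_5$ are distinct and $\ell_6=\ell_0$.

Suppose that $\ell_j=\ell_0$ for some $1\le j\le5$, and take the least such $j$. Put $a=\ell_0$ and choose $b\notin\{\ell_0,\dots,\ell_{j-1}\}$. Form the test on $P_1,\dots,P_6$ with the $P$-hub, the tips of $P_a$ and $P_b$ open, and the other tips capped. In this test $x$ is reflected. There are 30 pairs $(a,b)$, so fewer than $30\varepsilon r$ strands have such an early return.

If none of $x,\pi x,\dots,\pi^5x$ has an early return, then $\ell_0,\dots,\ell_5$ are distinct, and so are $\ell_1,\dots,\ell_6$. This makes $x$ regular. Since $\pi$ is a permutation, fewer than $180\varepsilon r$ strands are irregular.

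*Step 2: stalled strands.* Call $x$ *stalled* if $\varphi_c(x)=c$ or $\varphi_c(\kappa x)=c$ for some $c$.

Fix $a$ and $c$. A strand $x$ of $P_a$ can have $\varphi_c(x)=c$ in two ways.

(i) The link pairs $x$ with a strand of $P_a$. Then $x$ is reflected in the test made of $P_a$, $Q_c$ and their link, with both feet open.

(ii) The link pairs $x$ with a strand $z$ of $Q_c$, and the $Q$-hub pairs $z$ with another strand of $Q_c$. Then $z$ is reflected in the test on $Q_0,Q_1,Q_2$ with the $Q$-hub, the tips of $Q_c$ and $Q_{c+1}$ open, and the third tip capped. Also $z$ determines $x$.

Each case covers fewer than $\varepsilon r$ strands. Summing over the 18 pairs $(a,c)$, and doubling to allow for $\kappa x$, we find that fewer than $72\varepsilon r$ strands are stalled.

*Step 3: looping strands.* Call a regular strand $x$ *looping* if there are $c,\gamma\in\mathbb Z_3$ and $d\in\{1,2,3\}$ such that, with $y=\kappa\pi^{2d}x$,
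$$\varphi_c(x)=\varphi_{c+d}(y)=\gamma\notin\{c,c+d\}.$$
Since $y=\eta\pi^{2d-1}x$, a curve going down $x$ will go up $y$ provided the $P$-hub and the caps of $P_{\ell_1},\dots,P_{\ell_{2d-1}}$ are present. We form a test on all nine blocks, with both hubs, as follows.

(i) If $d=1$ or $2$, use the links $(\ell_0,c)$ and $(\ell_{2d},c+d)$. Leave the tips of $Q_\gamma$ and $P_{\ell_5}$ open, and cap the remaining tips.

(ii) If $d=3$, then $\ell(y)=\ell_0$ and $c+d=c$. Use the single link $(\ell_0,c)$. Leave the tips of the other two $Q$-blocks open, and cap the remaining tips.

By regularity these are tests, and they contain the required caps.

Going up $x$ leads through $Q_c$ to a strand $z$ of $Q_\gamma$. Start at the open tip of $Q_\gamma$ and go down $z$. The curve goes up through $Q_c$, down $x$, eventually up $y$, down through $Q_{c+d}$, and up through $Q_\gamma$. Thus $z$ is reflected.

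In case (i) there are $2\cdot3\cdot6\cdot5\cdot4=720$ choices of $(d,c,\ell_0,\ell_{2d},\ell_5)$, and these determine $\gamma$. In case (ii) there are $3\cdot6\cdot2=36$ choices of $(c,\ell_0,\gamma)$. For a fixed choice the test is fixed and $z$ determines $x$. So fewer than $756\varepsilon r$ strands are looping.

*Step 4: the contradiction.* Fewer than $1008\varepsilon r$ strands are irregular, stalled or looping, whereas $|\Omega|>6\cdot1023\,\varepsilon r$. Hence there is an $x$ such that none of the six strands
$$x_t=\pi^{2t}x,\qquad 0\le t\le5,$$
is of any of these kinds. Put $\alpha_t=\varphi_t(x_t)$ and $\beta_t=\varphi_t(\kappa x_t)$, reading values and the subscript of $\varphi$ modulo 3. As $x_t$ is not stalled,
$$\alpha_t\ne t,\qquad \beta_t\ne t. \tag{1}$$
As $x_t$ is regular and not looping, (1) gives
$$\alpha_t\ne\beta_{t+d}\qquad(1\le d\le3,\ \ t+d\le5). \tag{2}$$

Suppose $\alpha_t=t+1$ for some $t\le2$. Then $\beta_{t+2}$ differs from $t+2$ and from $\alpha_t$, so it equals $t$. Next, $\alpha_{t+1}$ differs from $t+1$ and from $\beta_{t+2}$, so it equals $t+2$. But $\beta_{t+3}$ must differ from $t$, from $\alpha_t=t+1$, and from $\alpha_{t+1}=t+2$. This is impossible.

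Therefore $\alpha_t=t+2$ for $t=0,1,2$. These three values exhaust $\mathbb Z_3$, and by (2) the value $\beta_3$ differs from all of them. This contradiction proves the lemma. Q.E.D.

*Proof of Theorem 2.* Put $w_i=(9^{i+1}-1)/4$ and $h_i=19i+1$. We claim that every $(w_i,h_i)$-slot holds a block of rank at most $4s(1-\varepsilon)^i$.

For $i=0$ take the single arc between the terminals. Since $w_{i+1}=9w_i+2$ and $h_{i+1}=h_i+19$, a slot of the next size is a frame with nine small slots. Apply the induction hypothesis to each of these separately, and then apply the Contraction Lemma.

At $i=L$ the rank is at most $4s\exp(-\varepsilon L)\le 1/2$, so it is $0$. The Curve Lemma shows that the block cannot be crossed. The bound on $w$ follows from $1024\ln9<2250$. Q.E.D.

## 4. Trapping a Team

Fix a team of $k$ located $s$-state machines. The plan is to construct, for $j=1,\dots,k+1$, blocks which can be crossed only if $j$ machines gather inside. In a network of such blocks, a group of exactly $j$ machines must travel together. It then behaves as one located machine, to which Theorem 2 applies.

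**Definition.** A *$j$-pattern* in a block $B$ specifies $j$ distinct machines of the team, with a state and a vertex of $B$ for each. It *occurs* at a given time if those machines then have those states and positions.

A *$j$-barrier* is a block $B$ together with a set $\Pi(B)$ of $j$-patterns in $B$, subject to the following condition. In any computation of the team, on any maze in which $B$ is installed, if a machine crosses $B$ during an interval $I$, then a pattern of $\Pi(B)$ occurs at some time in $I$.

**Barrier Lemma.** There is an absolute integer constant $C_0$ with the following property. Let $m\ge\max(w,h,2ks)$ be an integer, and suppose that every $(w,h)$-slot holds a $j$-barrier with at most $m$ patterns. Then there are $w',h'\le m^{C_0}$, depending only on $w,h,m$, such that every $(w',h')$-slot holds a $(j+1)$-barrier with at most $m^{C_0}$ patterns.

*Proof.* Fix a slot $R$ of the size given by Theorem 2 for $6m$ states, and let $p,p'$ be its terminals. Put
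$$N=6|R|+4,\qquad w'=Nw+2,\qquad h'=h+2N+1.$$
View a given $(w',h')$-slot as a frame, and fix a $j$-barrier with at most $m$ patterns in each small slot. We call these barriers *pieces*, and name them as follows:

- a piece $B(v,u)$ for each $v\in R$ and $u\in U$;
- two pieces $A=B(p+e,-e)$ and $A'=B(p'+e,-e)$;
- two outer pieces $O$ and $O'$.

Call one terminal of each piece *near* and the other *far*. Number the patterns of each piece.

*Step 1: expanding a block.* For any block $F$ in $R$ we define an assembly $\widehat F$. It uses $A,A',O,O'$ and the *core* pieces $B(v,u)$, where $v$ is a vertex of $F$ and $u\in D(v)$. Its joints are these.

(i) For each vertex $v$ of $F$, the near terminals of all $B(v,u)$ with $u\in D(v)$ form a joint.

(ii) For each arc or stem $\{v,v+u\}$ of $F$, the far terminals of $B(v,u)$ and $B(v+u,-u)$ form a joint.

(iii) The near terminals of $A$ and $O$ form a joint. The far terminal of $O$ forms a joint with the left large terminal. The same is done with $A'$, $O'$ and the right large terminal.

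This network is connected because $F$ is.

Let $\Pi(\widehat F)$ consist of all $(j+1)$-patterns obtained from a pattern of a piece of $\widehat F$ by adding one further machine, in any state and at any vertex of $\widehat F$. There are at most $Nm\cdot ks\cdot2w'h'$ of them. Since $|R|$ is bounded by a fixed power of $m$, this number and $w',h'$ are at most $m^{C_0}$ for an absolute $C_0$. It remains to choose $F$ so that $\widehat F$ is a barrier.

Two pieces of $\widehat F$ are *neighbors* if they have terminals in a common joint. The *zone* of a piece consists of the piece, the wires of its two joints, and its neighbors. The zone of a core piece $B(v,u)$ includes neither $O$ nor $O'$ nor a large terminal. This zone, with the direction sets of all its vertices, is determined by $v$, $u$ and $D(v)$. It does not depend on the rest of $F$.

*Step 2: a single machine for the group.* We define a located machine $M^*$ with the $6m$ states $(u,i)$, where $u\in U$ and $1\le i\le m$. When $M^*$ is at $v$, the state $(u,i)$ stands for pattern $i$ of $B(v,u)$.

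To find the transition, given $v$ and $D(v)$, place the $j$ machines of this pattern alone in the zone of $B(v,u)$. Run them until the first later time at which they form a pattern of that piece or of a neighbor. If this is pattern $i'$ of $B(v',u')$, then $v'$ is $v$ or $v+u$, and $M^*$ goes to $v'$ in state $(u',i')$.

If a machine leaves the zone first, or no such time comes, let $M^*$ keep its position and state. Do the same when the data do not describe a pattern of a core piece.

The definition of $M^*$ does not involve a choice of $F$. By Theorem 2 we may now choose a block $F$ in $R$ which $M^*$ cannot cross.

*Step 3: meetings.* Let $\widehat F$ be installed in a maze. Suppose that a machine $X$ crosses it during $I$, say from left to right, and that no pattern of $\Pi(\widehat F)$ occurs during $I$. We will show that $M^*$ crosses $F$.

Call a time in $I$ a *meeting* if a pattern of some piece of $\widehat F$ occurs then. By our supposition, the $j$ machines of this pattern are the only machines in $\widehat F$ at that time. So a meeting has a unique piece and a unique pattern, and $X$ takes part in it.

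Let $t<t'$ be consecutive meetings, at pieces $b$ and $b'$. Since the pieces are $j$-barriers, we have:

$(**)$ In the steps from time $t$ to time $t'$, no machine enters a piece by one stem and then leaves it by the other.

Indeed, such a passage would produce a meeting strictly between $t$ and $t'$.

A machine which starts in $b$ can leave the zone of $b$ only by passing through a neighbor, or by leaving $\widehat F$. By $(**)$, therefore, $X$ remains in this zone through time $t'$. It follows that $b'$ is $b$ or a neighbor of $b$.

Suppose in addition that $b$ is a core piece. Its zone contains no large terminal, so by $(**)$ all $j$ machines remain in the zone through time $t'$. Every other machine is outside $\widehat F$ at time $t$. It could reach the zone only by passing through $O$ or $O'$, which $(**)$ forbids.

The $j$ machines therefore move exactly as they would alone. They are still in $\widehat F$ at time $t'$, so they are the machines of that meeting. Thus the change from the pattern at $t$ to the pattern at $t'$ is one transition of $M^*$.

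*Step 4: the crossing.* During $I$ the machine $X$ must cross $A$, and later $A'$. So there is a meeting at $A$ and a later one at $A'$. Choose such a pair with no meeting at $A$ or $A'$ between them.

The pieces of consecutive meetings are equal or neighbors. The only neighbor of $O$ is $A$, and the only neighbor of $O'$ is $A'$. Hence all the intervening meetings are at core pieces, the first at $B(p,e)$ and the last at $B(p',e)$.

By Step 3, these meetings and the final one at $A'$ form a computation of $M^*$. It starts at $p$, stays in $F$, and finally moves from $p'$ to $p'+e$. This is a crossing of $F$, contrary to the choice of $F$. Q.E.D.

*Proof of Theorem 1.* In a $(2,1)$-slot, the arc between the terminals is a 1-barrier if we take all of its at most $2ks$ one-machine patterns. Apply the Barrier Lemma $k$ times, and put $m=(2ks)^{C_0^k}$. We obtain $w,h\le m$, depending only on $k$ and $s$, such that every $(w,h)$-slot holds a $(k+1)$-barrier. A team of $k$ machines has no $(k+1)$-patterns, so no machine ever crosses such a barrier.

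Take a frame with $k$ of these barriers, and join them in series between the large terminals. The resulting maze has $k+1$ wires. A machine cannot visit two of the wires without crossing a barrier. Whatever the initial configuration, some wire is therefore never visited.

The number of vertices is at most $2(km+2)(m+2k+1)\le m^4$. Since $2ks\le s^{2^k}$, this is at most $s^{C^k}$ with $C=8C_0$. Q.E.D.

## 5. Consequences and Connections with Other Models

*Proof of Corollary 1.* If a team searches all mazes with at most $n$ vertices, Theorem 1 gives
$$C^k\log s>\log n .$$
For $\log s\le(\log n)^{1-\delta}$ this forces $k=\Omega(\log\log n)$. For fixed $k$ it forces $\log s=\Omega(\log n)$.

For the upper bounds we quote two results on connected anonymous graphs with at most $n$ vertices. In their model the edges at each vertex are numbered, and an agent sees the degree, the number of the edge by which it arrived, and the pebbles or the states of the agents at its vertex.

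(i) All such graphs are explored by one constant-memory agent with $O(\log\log n)$ distinguishable pebbles. They are also explored by $O(\log\log n)$ constant-memory agents starting together. (See [5], Corollaries 9 and 10 of the arXiv version.)

(ii) All such graphs are explored by one agent with $O(\log n)$ bits. (See Reingold [12] and [5, Section 1.2].)

In a maze, an ordinary machine can number the arcs by their directions and keep its last move in its state. So both results apply. Q.E.D.

*Proof of Corollary 2.* The transition table of an ordinary machine has at most $64(s+1)^k$ entries, each with at most $7s$ possible values. The number $T$ of teams is therefore $2^{s^{O(k)}}$.

The slot size in the proof of Theorem 1 is the same for all teams. Join $kT$ blocks in series, of which $k$ are $(k+1)$-barriers for each team. The $k$ barriers of a given team divide the rest of the maze into $k+1$ parts, and each of its machines visits at most one part. With $m=(2ks)^{C_0^k}$, the maze has at most $2(kTm+2)(m+2kT+1)=2^{s^{O(k)}}$ vertices. Q.E.D.

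Located machines also describe geometric routing. A *unit ball graph* joins two points of a finite subset of $\mathbb R^3$ when their distance is at most 1. A *routing rule with $b$ bits* deterministically forwards a packet to a neighbor and rewrites its $b$-bit header. It reads the header and the coordinates of the current node, its neighbors, the preceding node, the source and the destination. Nodes store nothing.

Durocher, Kirkpatrick and Narayanan [6] showed that delivery cannot be guaranteed without a rewritable header, even if nodes see any fixed number of hops. Braverman [3] showed that $O(\log n)$ header bits suffice when nodes have $O(\log n)$-bit names. For the rules just defined, this order is necessary.

**Corollary 3.** A routing rule which guarantees delivery in all connected unit ball graphs with at most $n$ nodes has $\Omega(\log n)$ bits. This holds even for nodes in $\mathbb Z^2\times\{0,1,2\}$.

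*Proof.* Given a maze, take the point $2v$ for each vertex $v$ and the point $v+v'$ for each arc $\{v,v'\}$. The unit ball graph on these points is exactly the maze with each arc subdivided once.

Let the rule have $b$ bits. Fix a slot of the size given by Theorem 2 for $s=7\cdot2^b$, with terminals $p,p'$. Fix the source $2(p+e)$ and the destination $2(p'+e)$.

The next two hops of a packet at $2v$ are determined by $v$, $D(v)$, the header, and the direction of the last hop, if any. They end at a point $2v'$ with $v'$ equal or adjacent to $v$. So they form one step of a located $s$-state machine.

Take a block which this machine cannot cross, together with its stems. The corresponding unit ball graph is connected and has $2^{O(b+1)}$ nodes, and the packet is never delivered in it. Q.E.D.
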